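# Estimators Consistent at the Current Point Without Continuity: An Exact Condition on the Predictive Laws

Claude

*Autonomous unpublished manuscript*

***Abstract*—A label with unknown mean $m(X_n)$ is attached to each term of a random process $X_1,X_2,\ldots$ in a complete separable metric space. The labels are conditionally independent with uniformly bounded second moments, and $m$ is only measurable. Call an estimator universally consistent if, for all such labels, its mean square error at $X_n$ given $X_1,\ldots,X_{n-1}$ tends to zero almost surely, with no averaging over time. We prove that a process of known law admits such an estimator if and only if, for every countable Borel partition and every $k$, the predictive probability of the cells holding at most $k$ earlier points tends to zero almost surely. When the law is unknown and $r_n$ unlabeled points are drawn from the predictive law at time $n$, one estimator on $\mathbb R^d$ serves all these processes if and only if $\sum_n\delta^{r_n}<\infty$ for some $\delta>0$. Thus order $\log n$ points suffice and $o(\log n)$ do not. We also construct a process with identical marginals for which no estimator has vanishing unconditional risk for all $m$.**

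***Index Terms*—Arbitrary random processes, covariate shift, missing mass, nonparametric regression, universal consistency, unlabeled data.**

## I. INTRODUCTION

Consider a random process $X_1,X_2,\ldots$ whose terms receive labels $Y_1,Y_2,\ldots$ from an unknown conditional distribution with mean $m(x)$. At time $n$ we must estimate $m(X_n)$ from the earlier pairs. Kulkarni, Posner, and Sandilya [11] showed that the error at time $n$, and not just its running average, can be driven to zero for every totally bounded process, provided that $m$ is continuous. We ask when this can be done with no regularity of $m$ at all.

For independent and identically distributed (i.i.d.) data no regularity is needed, by Stone's theorem [16] and its counterparts in metric spaces [6], [8]. For general processes, most work concerns the time-averaged loss. Kulkarni and Posner [10] treated continuous $m$, and Hanneke [7] asked which processes allow all measurable $m$. Blanchard [1] answered this for noiseless labels, and Blanchard and Jaillet [3] for noisy ones. With bounded real labels, the condition is that the process visit $o(n)$ cells of each countable partition by time $n$, and a single rule works for all such processes. Hanneke [7] also settled the case where the loss is averaged over the infinite future, in which a single rule in general needs the unlabeled test points. Dasgupta and So [4] proved time-averaged consistency of the nearest neighbor rule for noiseless labels and uniformly dominated processes in upper doubling spaces. Without averaging, there are positive results for special dependence structures, such as that of Ryabko [15], and a negative result of Nobel [12] for general ergodic pairs. We know of no earlier characterization of the processes for which the error at the current time can vanish for every measurable $m$.

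In this correspondence we give one, for the mean square error conditioned on the past covariates. The estimator applies the pigeonhole argument of [11] to the predictive laws of the process in place of its sample points. We then determine how many unlabeled samples can substitute for knowledge of those laws. With none, every estimator fails, even for independent covariates with bounded densities and for $m$ in a Sobolev space below the threshold of continuity. Section II states the problem and the condition. Sections III and IV prove the characterization, and Section V treats unlabeled samples. Section VI shows that the analogous condition does not suffice for the unconditional risk, whose characterization we leave open for dependent processes.

## II. FORMULATION

Let $\mathcal X$ be a complete separable metric space and $\mathcal Y\ne\{0\}$ a real separable Hilbert space with norm $|\cdot|$. Let $\mathcal G_0\subset\mathcal G_1\subset\cdots$ be $\sigma$-fields such that $X_n$ is $\mathcal G_n$-measurable, and let $\mathcal G_\infty$ be the $\sigma$-field they generate. The main case is $\mathcal G_n=\sigma(X_1,\ldots,X_n)$, but a larger choice will be useful in Section V. The *predictive law* $P_n$ is the conditional law of $X_n$ given $\mathcal G_{n-1}$.

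The labels come from a Borel kernel $F(dy|x)$. We retain conditional independence and the moment assumption of [11], and drop continuity.

(A0) Given $\mathcal G_\infty$, the $Y_i$ are independent, with laws $F(\cdot|X_i)$.

(A1) $M=\sup_x\int|y|^2F(dy|x)<\infty$.

Thus $m(x)=\int y\,F(dy|x)$ is Borel and $|m|\le\sqrt M$. Put $\mathcal F_n=\mathcal G_n\vee\sigma(Y_1,\ldots,Y_n)$. Assumption (A0) implies the following.

(A0′) Given $\mathcal F_{n-1}$, the pair $(X_n,Y_n)$ has law $P_n(dx)F(dy|x)$.

When (A0′) is assumed alone, we take it as the definition of $P_n$. The covariates may then react to earlier labels.

An *estimator* $\hat m_n(x)$ is a jointly measurable function of $x$, of $Y_1,\ldots,Y_{n-1}$, and of the information in $\mathcal G_{n-1}$. It may use $P_1,\ldots,P_n$, but not $F$ or $M$. Write $E^*=E[\,\cdot\,|\mathcal G_\infty]$. Under (A0), the risk is

$$R_n=E\big[|\hat m_n(X_n)-m(X_n)|^2\,\big|\,\mathcal G_{n-1}\big]=E^*\!\int|\hat m_n-m|^2\,dP_n .$$

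The estimator is *universally consistent* for the process if $R_n\to0$ a.s. whenever (A0) and (A1) hold.

Let $N_n(A)$ be the number of $i<n$ with $X_i\in A$. For a partition $\mathcal A$, let $\mathcal A(x)$ be the cell containing $x$, and set

$$u_n(\mathcal A,k)=P_n\{x:\ N_n(\mathcal A(x))\le k\}.$$

For $k=0$ this is the missing mass of the partition. Our condition on the process is the following.

(C) For every countable Borel partition $\mathcal A$ and every $k\ge0$, $u_n(\mathcal A,k)\to0$ a.s.

The exceptional null set may depend on $\mathcal A$.

## III. A DATA-DEPENDENT PARTITIONING ESTIMATOR

The estimator of this section uses only those past times whose predictive law resembles the present one. Grouping observations in this way is familiar from calibration [5] and from stratification on the propensity score [14].

Fix a countable base of $\mathcal X$, and let $\Pi_j$ be the finite partition generated by its first $j$ members. These partitions are nested, separate points, and generate the Borel sets. Let $\mathcal S$ be the countable family of functions that are constant on the cells of some $\Pi_j$ and take values in a fixed countable dense subset of $\mathcal Y$ containing $0$.

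We estimate $m$ on a random set $D_n$ whose indicator is jointly measurable with respect to $\mathcal F_{n-1}$ and the Borel sets. The simplest choice is $D_n=\mathcal X$. Put $Q_n(A)=P_n(A\cap D_n)$ and $\|f\|_n^2=\int|f|^2dQ_n$, and define

$$q_j=j|\Pi_j|,\qquad \Gamma_j=(q_j+1)^{|\Pi_j|},\qquad L_j=q_j^4\,\Gamma_j .$$

The *$j$-type* of time $n$ is the vector $(\lfloor q_jQ_n(C)\rfloor)_{C\in\Pi_j}$, which has at most $\Gamma_j$ possible values. Let $I_{j,t}$ consist of the first $L_j$ times of $j$-type $t$, or of all such times if there are fewer.

Let $j_n$ be the largest $j$ for which at least $L_j$ times before $n$ share the $j$-type of $n$. With $j=j_n$ and $t$ equal to that type, put

$$I=I_{j,t},\qquad I_C=\{i\in I:\ X_i\in C\cap D_i\}\quad(C\in\Pi_j).$$

Call $C$ *full* if $|I_C|\ge L_j/q_j$. For $x$ in a full cell $C$, define

$$\tilde m_n(x)=\frac1{|I_C|}\sum_{i\in I_C}Y_i .$$

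On the other cells, or if $j_n$ is undefined, set $\tilde m_n=0$.

*Theorem 1:* For every process satisfying (A0′) and (A1), the variable $\sup_{n,x}|\tilde m_n(x)|^2$ is integrable, and

$$\limsup_n\|\tilde m_n-m\|_n\le2\inf_{g\in\mathcal S}\limsup_n\|g-m\|_n\quad\text{a.s.}\tag{1}$$

*Proof:* For fixed $j$, at most $L_j\Gamma_j$ times have fewer than $L_j$ predecessors of the same $j$-type. Hence $j_n\to\infty$.

Let $(\zeta_i)$ be real or $\mathcal Y$-valued martingale differences with $E[|\zeta_i|^2|\mathcal F_{i-1}]\le v$, and put

$$\Delta_j(\zeta)=\max_t\Big|\frac1{L_j}\sum_{i\in I_{j,t}}\zeta_i\Big| .$$

The event $\{i\in I_{j,t}\}$ belongs to $\mathcal F_{i-1}$. By orthogonality, each sum has second moment at most $vL_j$. Therefore

$$E\Delta_j(\zeta)^2\le v\Gamma_j/L_j=v\,q_j^{-4}.\tag{2}$$

Fix $g\in\mathcal S$ and let $h=|m-g|^2$. We apply (2) to

$$\begin{aligned}
\zeta^C_i&=1_{C\cap D_i}(X_i)-Q_i(C),\\
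\xi^C_i&=1_{C\cap D_i}(X_i)\,(Y_i-m(X_i)),\\
\eta_i&=1_{D_i}(X_i)\,h(X_i)-\textstyle\int h\,dQ_i .
\end{aligned}$$

Since $\sum_j|\Pi_j|q_j^{-2}<\infty$, the variable

$$\sum_j\sum_{C\in\Pi_j}q_j^2\big(\Delta_j(\zeta^C)^2+\Delta_j(\xi^C)^2\big)$$

is integrable. Thus, almost surely, $q_j\Delta_j(\zeta^C)$ and $q_j\Delta_j(\xi^C)$ tend to zero uniformly over $C\in\Pi_j$. Likewise $\Delta_j(\eta)\to0$ a.s.

Take $j=j_n$. On a full cell, $\tilde m_n$ differs from $\bar m_C=|I_C|^{-1}\sum_{i\in I_C}m(X_i)$ by at most $q_j\Delta_j(\xi^C)$. This proves the integrability claim, and shows that the difference tends to zero uniformly.

For large $n$, the function $g$ has a constant value $g_C$ on each $C\in\Pi_j$. Moreover, the times in $I$ have the same type as $n$, so

$$\Big|Q_n(C)-\frac{|I_C|}{L_j}\Big|\le\frac1{q_j}+\Delta_j(\zeta^C)\le\frac2{q_j}.$$

The cells that are not full therefore have total $Q_n$-measure at most $3/j$. For the full cells, Jensen's inequality gives

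$$\begin{aligned}
\sum_{C\text{ full}}Q_n(C)|\bar m_C-g_C|^2
&\le\frac1{L_j}\sum_{i\in I}1_{D_i}(X_i)h(X_i)+\frac{2\sup h}{j}\\
&\le\frac1{L_j}\sum_{i\in I}\|m-g\|_i^2+\Delta_j(\eta)+\frac{2\sup h}{j}.
\end{aligned}$$

The last average runs over $L_{j_n}\to\infty$ distinct indices of a bounded sequence. Its upper limit is thus at most $\limsup_i\|m-g\|_i^2$. It follows that $\limsup\|\tilde m_n-g\|_n\le\limsup\|m-g\|_n$ a.s. The triangle inequality and the countability of $\mathcal S$ give (1). □

The next argument adapts the approximation method that Hanneke [7] used for limiting empirical frequencies.

*Corollary 1:* Assume (A0′) and (A1). Suppose that for every sequence of Borel sets $A_l\downarrow\emptyset$,

$$\lim_{l\to\infty}\limsup_{n\to\infty}P_n(A_l\cap D_n)=0\quad\text{a.s.}\tag{3}$$

Then $\|\tilde m_n-m\|_n\to0$ a.s.

*Proof:* The set function $\Phi(A)=E\limsup_nQ_n(A)$ is monotone and finitely subadditive, and $\Phi(A_l)\to0$ when $A_l\downarrow\emptyset$. Call $A$ approximable if $\Phi(A\triangle B)$ can be made arbitrarily small with $B$ a union of cells of some $\Pi_j$. The approximable sets form an algebra closed under increasing unions, so they include every Borel set.

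Fix $\epsilon>0$. Partition $\mathcal X$ into countably many Borel sets $C_l$, on each of which $m$ is within $\epsilon$ of a point $y_l$ of the dense subset. Choose $K$ with $\Phi(\bigcup_{l>K}C_l)\le\epsilon$. For $l\le K$, choose unions of cells $B_l$ with $\Phi(C_l\triangle B_l)\le\epsilon/K$. Let $g(x)=y_l$ for the least $l\le K$ with $x\in B_l$, and let $g(x)=0$ if there is none.

Then $g\in\mathcal S$, and $|g-m|\le\epsilon$ outside a set $A$ with $\Phi(A)\le2\epsilon$. Hence

$$E\limsup_n\|g-m\|_n^2\le\epsilon^2+2\epsilon(2\sqrt M+\epsilon)^2 .$$

So the right side of (1) vanishes a.s. □

With $D_n=\mathcal X$, condition (3) holds for i.i.d. processes and for the uniformly dominated processes of [4]. In particular it holds whenever the $P_n$ have uniformly bounded densities with respect to one finite measure. No lower bound on the densities is required, and consecutive laws may have disjoint supports.

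## IV. AN ESTIMATOR CONSISTENT WHENEVER POSSIBLE

Condition (C) also permits mass to escape along points that have been observed many times. To handle these, we sort the points by multiplicity. Let

$$D_{n,k}=\{x:\ N_n(\{x\})=k\},\qquad k\ge0 .$$

*Lemma 1:* Condition (C) holds if and only if (3) holds with $D_n=D_{n,k}$ for every $k$.

*Proof:* Assume (3) for every $k$, and fix $\mathcal A$ and $k$. For a cell $A$, the sum $\sum_nP_n(A)1\{N_n(A)\le k\}$ has expectation at most $k+1$. Its terms therefore tend to zero a.s. If $A_l$ is the union of all cells after the first $l$, we obtain

$$\limsup_nu_n(\mathcal A,k)\le\sum_{k'\le k}\limsup_nP_n(A_l\cap D_{n,k'}).$$

Letting $l\to\infty$ gives (C).

Conversely, suppose (3) fails for some $k$ and some $A_l\downarrow\emptyset$. Then there are $c,p>0$ such that, with probability at least $2p$, we have $\limsup_nP_n(A_l\cap D_{n,k})>c$ for all $l$. Put $l_1=1$. Given $l_s$, the sets

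$$G_{n,l}=\{x\in A_{l_s}\setminus A_l:\ N_n(\Pi_l(x))\le k\}$$

increase with $l$, and their union contains $A_{l_s}\cap D_{n,k}$. We can therefore fix $l_{s+1}>l_s$ so that the event

$$E_s=\{P_n(G_{n,l_{s+1}})>c\ \text{ for some }n\ge s\}$$

has probability at least $p$.

Let $\mathcal A$ consist of $\mathcal X\setminus A_1$ and the sets $C\cap(A_{l_s}\setminus A_{l_{s+1}})$, for $s\ge1$ and $C\in\Pi_{l_{s+1}}$. On $E_s$ we have $u_n(\mathcal A,k)>c$ for some $n\ge s$. Infinitely many $E_s$ occur with probability at least $p$, so (C) fails. □

We shall use the following theorem of Blanchard, Cosson, and Hanneke [2]. *If, for each countable Borel partition of a separable metric space, a process a.s. visits only finitely many cells, then the process a.s. takes only finitely many values.*

*Lemma 2:* Under (C), for every $k\ge1$,

$$a_{n,k}=\max_{x\in D_{n,k}}P_n(\{x\})\to0\quad\text{a.s.},$$

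where an empty maximum is zero.

*Proof:* Fix $c>0$. Call $x$ heavy at time $n$ if $x\in D_{n,k}$ and $P_n(\{x\})>c$. Such a point is one of $X_1,\ldots,X_{n-1}$. For each $i$, the sum $\sum_{n>i}P_n(\{X_i\})1\{X_i\in D_{n,k}\}$ has expectation at most one. So, almost surely, no point is heavy infinitely often. It remains to show that the set $H$ of points that are ever heavy is finite.

Take a countable Borel partition, and let $A_l$ be the union of all cells after the first $l$. By Lemma 1, there is a.s. an $l$ with $P_n(A_l\cap D_{n,k})\le c$ for all large $n$. Then $H\cap A_l$ is finite, so $H$ meets finitely many cells. Now apply the theorem of [2] to the process that equals $X_i$ when $X_i\in H$ and equals a fixed point otherwise. □

Let $\tilde m_{n,k}$ and $\|\cdot\|_{n,k}$ be the estimator and the norm of Section III for $D_n=D_{n,k}$. For $k\le1$, put $\hat m_n=\tilde m_{n,k}$ on $D_{n,k}$.

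For $k\ge2$ and $x\in D_{n,k}$, let $Y'(x)$ be the average of the first $\lfloor k/2\rfloor$ labels seen at $x$, and $Y''(x)$ the average of the others. Set $\bar Y=(Y'+Y'')/2$ and $V=(Y'-Y'')/2$. On $D_{n,k}$ define

$$\hat m_n=\bar Y+\min\Big\{1,\frac{\|V\|_{n,k}}{\|\tilde m_{n,k}-\bar Y\|_{n,k}}\Big\}(\tilde m_{n,k}-\bar Y),\tag{4}$$

reading the minimum as $1$ if the denominator vanishes. This is the projection of $\tilde m_{n,k}$ onto the ball with center $\bar Y$ and radius $\|V\|_{n,k}$. It is a shrinkage rule in the spirit of James and Stein [9].

*Theorem 2:* Under (A0) and (A1), the estimator $\hat m_n$ has $R_n\le4M$. If the process satisfies (C), then $R_n\to0$ a.s.

*Proof:* Write $R_n=\sum_kR_{n,k}$, where $R_{n,k}=E^*\|\hat m_n-m\|_{n,k}^2$. The weights of $\tilde m_{n,k}$ do not depend on the labels, so $E^*|\tilde m_{n,k}(x)|^2\le M$. Thus $R_{n,k}\le4MP_n(D_{n,k})$ for $k\le1$.

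Let $k\ge2$, and omit the subscripts on the norm and its inner product. Put $e'=Y'-m$, $e''=Y''-m$, and $e=\bar Y-m$. Then

$$2\|e\|^2+2\|V\|^2=\|e'\|^2+\|e''\|^2,\qquad \|e\|^2-\|V\|^2=\langle e',e''\rangle .$$

Since $\hat m_n$ lies in the ball, $\|\hat m_n-m\|\le\|V\|+\|e\|$. The first identity now gives

$$R_{n,k}\le\frac{2M}{\lfloor k/2\rfloor}P_n(D_{n,k})\le\frac{6M}{k}P_n(D_{n,k}).\tag{5}$$

Summing over $k$ yields $R_n\le4M$.

Projection onto a ball is nonexpansive, and the distance from $m$ to our ball is $(\|e\|-\|V\|)_+$. By the second identity, the square of this distance is at most $|\langle e',e''\rangle|$. Hence

$$\|\hat m_n-m\|^2\le2\|\tilde m_{n,k}-m\|^2+2|\langle e',e''\rangle| .$$

Given $\mathcal G_\infty$, the variables $e'(x)$ and $e''(x)$, for $x\in D_{n,k}$, are independent and centered, with second moments at most $M$. Consequently

$$E^*\langle e',e''\rangle^2\le M^2\sum_{x\in D_{n,k}}P_n(\{x\})^2\le M^2a_{n,k},$$

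and so

$$R_{n,k}\le2E^*\|\tilde m_{n,k}-m\|_{n,k}^2+2M\sqrt{a_{n,k}} .\tag{6}$$

Now assume (C). Lemma 1 and Corollary 1 give $\|\tilde m_{n,k}-m\|_{n,k}\to0$ a.s. for every $k\ge0$. The integrable bound in Theorem 1 allows conditional dominated convergence, so $E^*\|\tilde m_{n,k}-m\|_{n,k}^2\to0$ a.s. Together with (6) and Lemma 2, this shows that $R_{n,k}\to0$ a.s. for each $k$. Finally, (5) gives $\sum_{k>K}R_{n,k}\le6M/K$ for all $n$ and all $K\ge1$. □

*Theorem 3:* If some estimator, possibly randomized, is universally consistent for a process, then the process satisfies (C).

*Proof:* Fix $\mathcal A$ and $k$, and identify a line in $\mathcal Y$ with $\mathbb R$. For $\theta\in\{1/3,2/3\}^{\mathcal A}$, let the label at $x$ be Bernoulli with mean $\theta_{\mathcal A(x)}$. Projecting the estimator onto $[0,1]$ does not increase its risk. We may thus assume that the risk $R_n(\theta)$, which is jointly measurable in $\theta$ and the sample point, is at most one.

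Let $\pi$ make the coordinates of $\theta$ independent and uniform. By Fubini's theorem and bounded convergence, $\int R_n(\theta)\pi(d\theta)\to0$ a.s.

If a cell $A$ holds at most $k$ labels, the posterior odds of the two values of $\theta_A$ lie in $[2^{-k},2^k]$. The posterior variance of $\theta_A$ is then at least $2^{-k}/36$. Therefore

$$\int R_n(\theta)\,\pi(d\theta)\ge\frac{2^{-k}}{36}\,u_n(\mathcal A,k),\tag{7}$$

which proves (C). □

Theorems 2 and 3 together give the main result.

*Corollary 2:* A process admits a universally consistent estimator if and only if it satisfies (C). The estimator of Theorem 2, which uses only the past data and $P_1,\ldots,P_n$, is universally consistent for every such process.

## V. ESTIMATORS THAT USE UNLABELED SAMPLES

From now on $\mathcal G_n=\sigma(X_1,\ldots,X_n)$. In this section the law of the process is unknown. Fix integers $r_n\ge0$, and put $b_n=r_n+1$.

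Along with $X_n$, we observe unlabeled points $Z_{n,1},\ldots,Z_{n,r_n}$. Given the process, all these points are independent of one another and of the labels, and $Z_{n,l}$ has law $P_n$. The estimate at time $n$ is now a measurable function of the points seen up to time $n$ and the labels seen before it. Its risk $R_n$ is still the mean square error at $X_n$ given $X_1,\ldots,X_{n-1}$.

Anyone who knows the law of the process can simulate the unlabeled points. By Theorem 3, condition (C) therefore remains necessary.

*Theorem 4:* Suppose $\sum_n\delta^{r_n}<\infty$ for some $\delta>0$. In the estimator of Theorem 2, replace each $P_n$ by the empirical measure $\hat P_n$ of $X_n,Z_{n,1},\ldots,Z_{n,r_n}$. The resulting estimator is universally consistent for every process satisfying (C).

*Proof:* Let $\mathcal H_n$ be generated by all points up to time $n$, and let $\hat{\mathcal G}_{n-1}=\mathcal H_{n-1}\vee\sigma(\hat P_n)$. These $\sigma$-fields increase, and (A0) holds for them. Given $\mathcal H_{n-1}$, the $b_n$ points of time $n$ are i.i.d. with law $P_n$. By symmetry, the conditional law of $X_n$ given $\hat{\mathcal G}_{n-1}$ is exactly $\hat P_n$.

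We verify (C) for these new predictive laws. Fix $\mathcal A$, $k$, and $\epsilon>0$, and put $S_n=\{x:N_n(\mathcal A(x))\le k\}$. A union bound over subsets of the $b_n$ points gives

$$\Pr\{\hat P_n(S_n)\ge\epsilon\,|\,\mathcal H_{n-1}\}\le\big(2P_n(S_n)^\epsilon\big)^{b_n}.$$

Since $P_n(S_n)\to0$ a.s., the right side is eventually at most $\delta^{r_n}$. The conditional Borel–Cantelli lemma then shows that $\hat P_n(S_n)\to0$ a.s.

By Theorem 2, the risk $\hat R_n$ given $\hat{\mathcal G}_{n-1}$ is at most $4M$ and tends to zero a.s. Now $R_n=E[\hat R_n|\mathcal G_{n-1}]$. For each $N$, martingale convergence gives

$$\limsup_nR_n\le E\Big[\sup_{l\ge N}\hat R_l\,\Big|\,\mathcal G_\infty\Big]\quad\text{a.s.}\tag{8}$$

The right side tends to zero a.s. as $N\to\infty$. □

For the converse, we let the process enter a cube only rarely, and then only through a small random set that carries misleading labels. At a few hidden times it samples the whole cube. If the batches are small, those times cannot be told from the times when a whole batch enters the cube by chance. The comparison uses the standard second moment bound for a mixture likelihood ratio.

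*Theorem 5:* Let $\mathcal X=\mathbb R^d$ and $\mathcal Y=\mathbb R$, and suppose $\sum_n\delta^{r_n}=\infty$ for every $\delta>0$. For every estimator and every $\gamma<1/4$, there are independent $X_n$, each uniform on a subset of $[0,3]^d$ of volume one, and $\{0,1\}$-valued labels satisfying (A0), such that

$$\limsup_nER_n\ge\gamma\qquad\text{and}\qquad E\limsup_nR_n\ge\gamma .$$

Moreover:

i) $m$ may be taken to be an indicator function, so that the labels are noiseless;

ii) if $r_n=0$ for all $n$, then $m$ may instead be taken in the Sobolev space $W^{l,p}(\mathbb R^d)$, for any given integer $l\ge1$ and $p\ge1$ with $lp<d$.

*Proof:* We may assume that the estimates lie in $[0,1]$. Choose $\epsilon\in(0,1)$ with $1/4-5\epsilon\ge\gamma$, and put $\epsilon_s=2^{-s}\epsilon$. Let $U=[0,1)^d$ and $U'=[2,3)^d$.

*Step 1: A random problem.* We divide time into consecutive blocks $T_1,T_2,\ldots$. Suppose the first $s-1$ blocks contain $t_{s-1}$ times in all. Choose $\delta_s$, the reciprocal of the $d$th power of an integer, with

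$$(t_{s-1}+1)\delta_s\le\epsilon_s .$$

Let $T_s$ be the shortest next block for which

$$\Lambda_s=\sum_{n\in T_s}\delta_s^{b_n}\ge2/\epsilon_s^2 .$$

It exists by hypothesis. Cut $U$ into $K_s$ congruent cubes, with $K_s$ specified below, and cut each cube into $1/\delta_s$ congruent subcubes.

Make the following independent choices, denoted collectively by $\Theta$:

- a fair bit $\beta$;
- for each $s$ and each of the $K_s$ cubes, a uniformly chosen subcube and a fair bit, called its mark;
- for each $s$, a test time $\tau_s\in T_s$, with $\Pr\{\tau_s=n\}=\delta_s^{b_n}/\Lambda_s$.

The subcubes chosen at stage $s$ have a union $B_s$ of volume $\delta_s$. Fix $U'_s\subset U'$ of volume $1-\delta_s$. Given $\Theta$, the $X_n$ are independent. At a test time $P_n$ is uniform on $U$, and at the other times of $T_s$ it is uniform on $B_s\cup U'_s$.

Let $J_s$ count the points of block $s$, labeled or not, that fall in $U$. Its law does not depend on $K_s$. Take $K_s\ge EJ_s^2/\epsilon_s$. Let $\psi_s$ be a $[0,1]$-valued function on the unit cube that equals one outside a set of volume at most $1/K_s$.

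Put $f_0=\beta\chi$, where $0\le\chi\le1$, $\chi=1$ on $U$, and $\chi=0$ on $U'$. Off $B_s$, let $f_s=f_{s-1}$. On a chosen subcube with mark $y$, let

$$f_s=(1-\psi)f_{s-1}+\psi y,$$

where $\psi$ is $\psi_s$ rescaled to that subcube. Finally, let $m=\limsup_sf_s$ and $Y_n=1\{v_n<m(X_n)\}$, where the $v_n$ are independent and uniform on $(0,1)$. Since $\sum\delta_s<\infty$, we have $f_s\to m$ almost everywhere.

*Step 2: Simplified labels.* Consider the following modified labels in block $s$. At a time other than $\tau_s$, a point of $U$ receives the mark of its subcube, and a point of $U'$ receives $0$. At $n=\tau_s$, the label is $1\{v_n<f_{s-1}(X_n)\}$.

All modified labels equal the true ones unless, for some $s$, one of two events occurs:

- $B_s$ contains $X_{\tau_s}$ or a labeled point of an earlier block. This has probability at most $(t_{s-1}+1)\delta_s\le\epsilon_s$.
- A point of block $s$ from a time other than $\tau_s$ falls in the part of $B_s$ where $\psi\ne1$. This has probability at most $EJ_s/K_s\le\epsilon_s$.

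The two label sequences thus agree with probability at least $1-2\epsilon$. We work with the modified labels in Step 3.

*Step 3: The data nearly hide $\beta$.* Let $\mu_s$ be the following law for the data of block $s$. All points are independent. Each is uniform on $U$ with probability $\delta_s$, and uniform on $U'_s$ otherwise. Labels are independent fair bits on $U$ and zero on $U'$.

Condition on $\beta$ and on all choices and data of earlier blocks, so that $f_{s-1}$ is fixed. Away from $\tau_s$, a point that enters $U$ picks a uniform cube and then uses the subcube and mark of that cube. Give each such point a fresh subcube and mark instead. The two experiments can be coupled to agree unless two points pick the same cube, which has probability at most $EJ_s^2/K_s\le\epsilon_s$.

Let $w_n=0$ unless all $b_n$ points of time $n$ lie in $U$. In that case, let $w_n=f_{s-1}(X_n)$ if $Y_n=1$, and $w_n=1-f_{s-1}(X_n)$ if $Y_n=0$. Given $\tau_s=n$, the fresh experiment has density $2\delta_s^{-b_n}w_n$ with respect to $\mu_s$. Averaging over $\tau_s$ gives the density

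$$\frac2{\Lambda_s}\sum_{n\in T_s}w_n .$$

Under $\mu_s$, the $w_n$ are independent, lie in $[0,1]$, and have means $\delta_s^{b_n}/2$. The density therefore has variance at most $2/\Lambda_s\le\epsilon_s^2$. It follows that the conditional law of block $s$ is within $2\epsilon_s$ of $\mu_s$ in total variation.

By induction, the joint law of $\beta$ and the data before block $s$ is within $2\epsilon$ of a law under which $\beta$ is fair and independent of those data. The time $\tau_s$, the data of block $s$ before $\tau_s$, and the points of time $\tau_s$ are jointly independent of $\beta$ and the earlier blocks. Hence the estimate $\hat Y_s$ made at time $\tau_s$ satisfies

$$E(\hat Y_s-\beta)^2\ge1/4-2\epsilon .$$

*Step 4: A fixed problem.* The point $X_{\tau_s}$ is uniform on $U$ given $\Theta$. So $m(X_{\tau_s})=\beta$ except with probability at most $\sum_{s'}\delta_{s'}\le\epsilon$. Returning to the true labels, we get

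$$E\big(\hat Y_s-m(X_{\tau_s})\big)^2\ge1/4-5\epsilon\ge\gamma\qquad\text{for all }s .$$

By Fatou's lemma for upper limits of bounded variables, some value of $\Theta$ has $\limsup_nER_n\ge\gamma$. For that value, the same lemma gives $E\limsup_nR_n\ge\gamma$. Taking $\chi=1_U$ and $\psi_s\equiv1$ proves i).

For ii), take $\chi$ smooth with compact support, and take $\psi_s$ smooth with support inside the open unit cube. When all $r_n=0$, the variable $J_s-1$ is binomial with mean at most $\Lambda_s\le2/\epsilon_s^2+1$. Thus $K_s$ and $\psi_s$ can be fixed before $\delta_s$.

The function $f_{s-1}$ ranges over finitely many smooth functions. If $h$ is the side of a subcube, then

$$\|f_s-f_{s-1}\|_{W^{l,p}}^p\le c_s\,h^{d-lp},$$

with $c_s$ independent of $h$ and $\Theta$. For $\delta_s$ small enough, the norm is at most $2^{-s}$. Then $f_s$ converges in $W^{l,p}$, and its limit is $m$. □

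The processes in Theorem 5 satisfy (C), by Lemma 1. Theorems 4 and 5 therefore give the exact requirement.

*Corollary 3:* Let $\mathcal X=\mathbb R^d$ and $\mathcal Y=\mathbb R$. There is a single estimator, using $r_n$ unlabeled points at time $n$, that is universally consistent for every process satisfying (C) if and only if

$$\sum_n\delta^{r_n}<\infty\quad\text{for some }\delta>0 .$$

For nondecreasing $r_n$, this condition is equivalent to $\liminf r_n/\log n>0$.

## VI. THE UNCONDITIONAL RISK

One may ask instead that $ER_n\to0$ for every $F$, which is the criterion of [16]. Condition (C) suffices for this, by Theorem 2. Taking expectations in (7) shows that the following is necessary:

$$Eu_n(\mathcal A,k)\to0\quad\text{for all }\mathcal A\text{ and }k.\tag{9}$$

For independent $X_n$ with atomless laws, (9) and (C) are equivalent. Indeed, only $k=0$ matters in (3), and $P_n(A_l\cap D_{n,0})=P_n(A_l)$ is not random. If (C) fails, the time $n$ in each event $E_s$ of Lemma 1 can thus be fixed in advance, and $Eu_n(\mathcal A,0)\ge cp$ at those times.

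Every process with a common marginal law $\mu$ satisfies (9). To see this, note that for each cell $A$, the numbers $\Pr\{X_n\in A,\ N_n(A)\le k\}$ are summable in $n$ and bounded by $\mu(A)$. The next theorem therefore shows that (9) is not sufficient in general.

*Theorem 6:* There is a process with each $X_n$ uniform on $[0,1]$ that has the following property. No estimator, even one designed for this process, achieves $ER_n\to0$ for all indicator functions $m$ with noiseless labels.

*Proof:* Atomless standard probability spaces are isomorphic. So we may work with arrays $x=(x_{j,t})_{j\ge2,\,t\ge0}$, where $x_{j,t}\in\mathbb Z_j$, under the uniform product measure $\mu$.

Draw $W$ from $\mu$. For $j\ge2$ and $t\ge1$, obtain $W^{j,t}$ by subtracting $W_{j,t}$ from every entry of row $j$ other than entry $t$. Each $W^{j,t}$ has law $\mu$. Let the process list these arrays in a fixed order.

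Fix $(j,t)$ and put $a=W_{j,0}-W_{j,t}$. Every term $x=W^{j',t'}$ with $(j',t')\ne(j,t)$ satisfies $x_{j,0}-x_{j,t}=a$. At all those terms,

$$1\{x_{j,t}=0\}=1\{x_{j,0}=a\}.\tag{10}$$

At $x=W^{j,t}$, the right side of (10) is one, while the left side is zero with probability $1-1/j$.

Suppose an estimator has $ER_n\to0$ for every indicator target. After rounding to $\{0,1\}$, its error probability tends to zero for each such target.

Start with $f_0=0$ and $n_0=0$, and write $\oplus$ for addition modulo two. At stage $s$, take $j=j_s=2^s(n_{s-1}+1)$ and consider the $j$ targets

$$f_{s-1}\oplus1\{x_{j,0}=a'\},\qquad a'\in\mathbb Z_j .$$

Choose $t$ so large that $W^{j,t}$ appears at a time $n_s>n_{s-1}$ at which the error probabilities for these targets sum to at most $2^{-s}$. Set $f_s=f_{s-1}\oplus1\{x_{j,t}=0\}$.

By (10), $f_s$ produces the same labels before time $n_s$ as the target with $a'=a$. With probability $1-1/j$, it produces the opposite label at time $n_s$. So the error probability for $f_s$ at time $n_s$ is at least $1-2^{1-s}$.

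The $f_s$ converge $\mu$-almost everywhere to an indicator $m$. The probability that $m$ and $f_s$ differ at one of $X_1,\ldots,X_{n_s}$ is at most $n_s\sum_{s'>s}1/j_{s'}\le2^{-s}$. Thus the error probability for $m$ tends to one along the times $n_s$, a contradiction. □

## VII. REMARKS

The risk in [11] is conditioned on the current point as well as the past ones. In the framework of Section II this is the choice $\mathcal G_{n-1}=\sigma(X_1,\ldots,X_n)$, for which $P_n$ is a point mass. Condition (C) then says that finitely many cells of each partition are visited. By [2], the process must take finitely many values. Once continuity is dropped, averaging over the current point is thus needed even to include i.i.d. covariates with a density.

Part ii) of Theorem 5 is sharp apart from the borderline case $lp=d$, which we have not treated. If $lp>d$, then $m\in W^{l,p}$ agrees almost everywhere with a continuous function. The estimators of [11] are then consistent for bounded processes with densities and use no unlabeled data. The argument in (8) transfers their conclusion to our risk.

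Noise changes the class of admissible processes, which it does not do for the time-averaged loss with bounded real labels [1], [3]. Consider a process on the integers that starts at $0$. From $0$, it jumps at time $n$ to the point $n$ with probability $1/n$, repeats that point once, and returns to $0$. For noiseless labels, memorization has $R_n=O(1/n)$. However, there are infinitely many jumps, so (C) fails for the partition into singletons with $k=1$.

Under (A0), the law of the covariates factors out of the likelihood for $F$. Theorems 2 and 5 show that information about this law nevertheless decides whether universal consistency is attainable. Robins and Ritov [13] found a related phenomenon for uniformly consistent estimation with missing data. Here it occurs for consistency at each fixed process and regression function.

The numbers $L_j$ were chosen to keep the proofs short, and no rate of convergence is claimed. For the unconditional risk under dependence, the exact condition lies between (C) and (9), and differs from (9) by Theorem 6. Finding it remains open.
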